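# Entropy Rate Estimation for Markov Chains with Low-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiao, Lee, Weissman, Wu and Yu showed that the entropy rate of a well-mixing reversible Markov chain on $S$ states can be estimated from order $S^2/\ln S$ observations, too few to learn the chain. They proposed such estimates as a benchmark for language models. Language models, however, represent words by vectors in $\mathbb R^d$, and a chain of this kind has only $O(Sd)$ parameters. We show that for these chains the advantage of estimation over learning disappears. Fix any $\delta>0$.

- For softmax chains with $\ln S\le d\le S^{1-\delta}$ and mixing time at most $\tau$, the minimax error from $n$ observations is
$$\Theta\Big(\ln S\cdot\min\Big\{1,\ \frac{Sd}{n}+\sqrt{\frac{\tau}{n}}\Big\}\Big).$$
For rapidly mixing chains the sample complexity is thus $\Theta(Sd\ln S)$, a logarithmic factor *above* the number of parameters. The training loss of the maximum likelihood model is a rate-optimal estimator.
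- For mixtures of two softmaxes with logits of constant average size and $9\le d\le S^{1-\delta}$, consistent estimation is possible if and only if $n\gg Sd$.

In both classes, estimating the best achievable perplexity takes the same order of data as building a model that achieves it.

## 1 Introduction

Let $X_0,X_1,\ldots$ be a stationary process over an alphabet of $S$ symbols. Its *entropy rate*
$$\bar H=\lim_{n\to\infty}\frac1nH(X_1,\ldots,X_n)$$
is the smallest logarithmic loss per symbol that a predictor can attain, and $e^{\bar H}$ is the smallest attainable perplexity. One can always estimate $\bar H$ by training a predictor and reporting its loss. An estimate is useful as a benchmark when it does better, that is, when it is accurate at sample sizes where every predictor is still far from optimal.

For unstructured sources such estimates exist. With independent samples, learning a distribution takes order $S$ observations, while its entropy takes order $S/\ln S$ [22, 25, 14]. Han et al. [10] proved that the entropy rate of a reversible Markov chain takes order $S^2/\ln S$ observations over a wide range of relaxation times, whereas the empirical entropy rate takes order $S^2$. They explained both results by one heuristic: the sample complexity of entropy is the number of parameters divided by a logarithm. The broader thesis that fundamental limits are easier to estimate than to achieve is developed in [13], and for linear prediction in [16]. Later work on dependent data includes optimal prediction of Markov chains [9], estimation of next-token functionals [18], and plug-in entropy estimation under unbounded memory [19].

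The application that motivates [10] is language modeling, where $S$ is in the millions and $S^2/\ln S$ far exceeds the size of the corpora used there. Language models cope with this through embeddings [5]. In the first-order case they take the form
$$T_{ij}=\frac{e^{\langle u_i,v_j\rangle}}{\sum_{l=1}^Se^{\langle u_i,v_l\rangle}},\qquad u_i,v_j\in\mathbb R^d,\tag{1}$$
or a mixture of such terms [26]. A benchmark for these models must therefore beat predictors that exploit the structure (1). The heuristic suggests that $Sd/\ln S$ observations should suffice. Existing lower-bound constructions, placed on $d$ columns, cannot contradict this, because that many samples do suffice for distributions on $Sd$ cells. We know of no earlier minimax result for the entropy rate of embedding models.

This paper shows that the heuristic fails for them, and that no such benchmark exists in the minimax sense.

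- We determine the minimax risk over the class (1), up to constants, for every sample size, every mixing time and all $\ln S\le d\le S^{1-\delta}$. The sample complexity exceeds the heuristic value by a factor $\ln^2S$ and equals that of prediction.
- The lower bound holds even if the vectors $v_j$ are known. It rests on an exponential family of dimension $O(r)$ carrying two priors under which $r$ samples have exactly the same law, although the entropies differ by order $r$.
- That construction uses large logits, so we also treat moderate ones. For mixtures of two softmaxes, isotropic random embeddings of the kind used to model word vectors in [3] already eliminate the gain. The mechanism is different: while the embeddings cannot be learned, the data reveal only boundedly many moments of the mixing weights.

Section 2 fixes definitions and Section 3 states the results. Section 4 presents the main lemmas, and Section 5 returns to language modeling. The appendices contain complete proofs.

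## 2 Preliminaries

We observe a path $X_0,\ldots,X_n$ of a stationary Markov chain on $[S]$ with transition matrix $T$ and stationary law $\pi$. Reversibility is not assumed. Writing $T_i$ for the $i$th row,
$$\bar H=\sum_i\pi_iH(T_i),\qquad T(x_1^n\mid x_0)=\prod_{t=1}^nT_{x_{t-1}x_t}.$$
Let $\bar d(t)=\max_{i,i'}\mathsf{TV}((T^t)_i,(T^t)_{i'})$. The *mixing time* is the least integer $t\ge1$ with $\bar d(t)\le1/2$.

Let $\mathcal M(S,d)$ be the closure of the set of matrices (1). Let $\mathcal M(S,d,\tau)$ consist of those with mixing time at most the integer $\tau$.

Let $\mathcal N(S,d,L)$ be the set of transition matrices of the form
$$T_{ij}=w_j\big(e^{\Theta_{ij}}+e^{\Theta'_{ij}}\big),\qquad \max_i\sum_jw_j\big(e^{2|\Theta_{ij}|}+e^{2|\Theta'_{ij}|}\big)\le L,\tag{2}$$
where $w$ is a probability vector and $\Theta,\Theta'$ have rank at most $d$. Each row is a mixture of two softmaxes with the common bias $\ln w_j$. The bound $L$ limits the size of the logits.

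For a class $\mathcal C$ of chains, the minimax risk of estimation and the minimax redundancy of prediction are
$$\mathsf R_n(\mathcal C)=\inf_{\hat H}\sup_{T\in\mathcal C}\mathbb E|\hat H-\bar H|,\qquad \mathsf{Red}_n(\mathcal C)=\inf_Q\sup_{T\in\mathcal C}\Big\{\frac1n\mathbb E\ln\frac1{Q(X_1^n\mid X_0)}-\bar H\Big\}.$$
Here $Q$ ranges over all conditional distributions on paths, or equivalently over all sequential predictors. Thus $\mathsf{Red}_n$ is the best guaranteed excess log-perplexity. The analogue of the empirical entropy rate is the training loss
$$\hat H_{\mathsf{ML}}=\min_{T'\in\mathcal M(S,d)}\frac1n\ln\frac1{T'(X_1^n\mid X_0)}.$$

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$ and $L$ when these appear in the statement. Limits are taken as $S\to\infty$, uniformly over the stated range of $d$.

## 3 Main results

We begin with a guarantee for the training loss.

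**Theorem 1.** *For all $S\ge2$, $1\le d\le S$ and $n,\tau\ge1$,*
$$\sup_{T\in\mathcal M(S,d,\tau)}\mathbb E|\hat H_{\mathsf{ML}}-\bar H|\lesssim\ln S\cdot\min\Big\{1,\ \frac{Sd}n+\sqrt{\frac\tau n}\Big\}.$$
*The same bound holds for $\mathsf{Red}_n(\mathcal M(S,d,\tau))$.*

For unstructured chains, the corresponding estimator can be improved by a logarithmic factor [10]. Our main result is that here it cannot be improved.

**Theorem 2.** *Fix $\delta\in(0,1)$. For all sufficiently large $S$, all $\ln S\le d\le S^{1-\delta}$ and all $n,\tau\ge1$,*
$$\mathsf R_n(\mathcal M(S,d,\tau))\gtrsim\ln S\cdot\min\Big\{1,\ \frac{Sd}n+\sqrt{\frac\tau n}\Big\}.$$
*The bound $\ln S\cdot\min\{1,Sd/n\}$ already holds for $\tau=1$ and one fixed, known choice of $v_1,\ldots,v_S$.*

**Corollary 1.** *Under the assumptions of Theorem 2, the number of observations needed for error $\varepsilon\le c\ln S$ is*
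$$\Theta\Big(\frac{Sd\ln S}{\varepsilon}+\frac{\tau\ln^2S}{\varepsilon^2}\Big).$$
*Moreover, $\mathsf{Red}_n\lesssim\mathsf R_n$ for every $n$, and $\mathsf R_n\asymp\mathsf{Red}_n\asymp Sd\ln S/n$ when $Sd\le n\le c(Sd)^2/\tau$.*

Bounding the logits makes both tasks cheaper. For two-component mixtures, it does not separate them.

**Theorem 3.** *There is a universal constant $L_0$ with the following property. Fix $L\ge L_0$ and $\delta\in(0,1)$. For all sufficiently large $S$, all $9\le d\le S^{1-\delta}$ and all $n\ge Sd$, the class $\mathcal N=\mathcal N(S,d,L)$ satisfies*
$$c\,\frac{Sd}n\le\mathsf R_n(\mathcal N)\le\mathsf{Red}_n(\mathcal N)+C\,\frac{\ln S}{\sqrt n},\qquad \mathsf{Red}_n(\mathcal N)\le C\,\frac{Sd}n\ln\frac{en}{Sd}.$$

**Corollary 2.** *Under the assumptions of Theorem 3, the statements $\mathsf R_n(\mathcal N)\to0$, $\mathsf{Red}_n(\mathcal N)\to0$ and $n\gg Sd$ are equivalent.*

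For a small constant error and a constant mixing time, the sample complexities compare as follows.

- Unstructured reversible chains: $\Theta(S^2/\ln S)$, less than learning requires [10].
- Softmax chains with $\ln S\le d\le S^{1-\delta}$: $\Theta(Sd\ln S)$, the same as learning.
- Moderate two-component mixtures with $9\le d\le S^{1-\delta}$: $\Theta(Sd)$, the same as learning.

We do not determine the rate for $\mathcal M$ when $d\ll\ln S$ or $d=S^{1-o(1)}$, nor for a single softmax with moderate logits. The upper bounds are statistical, and we make no claim of computational efficiency.

## 4 Sketch of the proof

### 4.1 Proof of Theorem 1

Following [10, Theorem 2], we control the training loss by a worst-case redundancy. Since the embeddings are unbounded, we count sign patterns of polynomials, as in [20], in place of covering the parameter space.

**Lemma 1.** *For every $x_0$,*
$$\ln\sum_{x_1^n}\max_{T\in\mathcal M(S,d)}T(x_1^n\mid x_0)\lesssim Sd\ln(nS).$$

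### 4.2 Proof of Theorem 2

Both lower bounds use a reduction to independent pairs. Partition $[S]$ into nonempty sets $A,B,E$, and let $\mathsf U_B,\mathsf U_E$ be the uniform laws on the last two. Let $G$ be the law of a pair $(I,J)\in A\times B$ whose first marginal $G_A$ is positive. For $0<\eta\le1/2$, put
$$w=\eta G_A+\tfrac14\mathsf U_B+(\tfrac34-\eta)\mathsf U_E,\qquad T^G_{ij}=\begin{cases}\frac14G(j\mid i),&(i,j)\in A\times B,\\ w_j,&\text{otherwise.}\end{cases}\tag{3}$$
Any two rows are within total variation $1/4$, so the mixing time is $1$. Define $\Phi(G)=H(I)+\frac14H(J\mid I)$.

**Lemma 2.** *Let $G^0,G^1$ be random laws on $A\times B$. Suppose that the marginal laws of $n_0$ conditionally independent samples from $G^0$ and from $G^1$ are within total variation $1/4$. Suppose also that, for some $\zeta\in\mathbb R$ and $\Delta>0$ and for every $\eta$, each of the events*
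$$\{T^{G^0}\in\mathcal C,\ \Phi(G^0)\le\zeta-\Delta\},\qquad\{T^{G^1}\in\mathcal C,\ \Phi(G^1)\ge\zeta+\Delta\}$$
*has probability at least $7/8$. Then $\mathsf R_n(\mathcal C)\gtrsim\Delta\min\{1,n_0/n\}$.*

For unrestricted $G$, the estimators of [25, 14] estimate $\Phi(G)$ with the usual logarithmic gain. The loss of that gain is therefore due to the embedding structure and not to the dynamics of (3).

For a linear space $\mathcal V$ of functions on a finite set $\Omega$, let $\mathcal P(\mathcal V)$ be the closure of the family of laws $P\propto e^h$, $h\in\mathcal V$.

**Lemma 3.** *Let $m$ be a sufficiently large integer and $r=\lfloor\frac18\ln m\rfloor$. There are a set $\Omega$ with $|\Omega|\le m^6$, a space $\mathcal V$ of dimension at most $5r$ containing the constants, and priors $\nu_0,\nu_1$ on $\mathcal P(\mathcal V)$ such that*

1. *$\int P^{\otimes r}\,d\nu_0=\int P^{\otimes r}\,d\nu_1$;*
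2. *under $\nu_k$, we have $|H(P)-(2+k)\ln m|\le C$ with probability at least $1-m^{-1/2}$.*

The priors put their mass in a thin band, or a thicker band, around the graph of a random polynomial. Since a polynomial passes through any $r$ points with distinct abscissas, $r$ samples say almost nothing about the thickness.

Approximate indistinguishability is not enough, because we use many copies of this construction, and the estimators of [25, 14] draw their advantage from rare coincidences. We cancel the remaining discrepancy exactly by adding a small prior mass on sparse laws. This step uses the signed form of de Finetti's theorem [15, 12] and is similar in spirit to the correction of almost $k$-wise independent laws in [2]. The sparse laws belong to the family because the moment curve is neighborly [7].

### 4.3 Proof of Theorem 3

The upper bound is a covering argument. For the lower bound, set
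$$p=\lfloor d/3\rfloor,\qquad b=\Big\lfloor\frac{S-1}{2p}\Big\rfloor,\qquad N=pb,\qquad s=\sqrt{6\ln N},\qquad\epsilon=\delta/10.$$
For large $S$ we have $N\ge S/3$, $3\le p\le N^{1-\delta}$ and $b\ge N^\delta$. Let $\gamma$ be the uniform law on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and put
$$\phi(x)=\frac{e^{\min(x,s)}}Z,\qquad g(u,v)=\phi\Big(\frac{\langle u,v\rangle}{\sqrt p}\Big)-1.$$
Here $Z\in[\frac12,2]$ is chosen so that $g$ has mean zero under $\gamma$ in each argument, which rotation invariance allows. Both $|g|$ and the Lipschitz constant of $\phi$ are at most $\Lambda=2e^s=N^{o(1)}$.

For $V=(v_1,\ldots,v_N)$ write $g_V(u)=(g(u,v_j))_{j\le N}$. Call $V$ *regular* if $g_V$ is $\sqrt{C_1b}$-Lipschitz on the sphere, for Euclidean norms.

**Lemma 4.** *There are universal constants $C_1\ge1$ and $c_2\in(0,1]$ such that $V\sim\gamma^N$ is regular with probability $1-o(1)$ and the following holds. Draw $U\sim\gamma^N$ and, independently, $V\sim\gamma^N$ conditioned to be regular. Given $(U,V)$, draw independent counts*
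$$Y^*_{ij}\sim\mathsf{Poi}\Big(\frac{c_2}b\big(1+g(u_i,v_j)\big)\Big).$$
*Let $(U',V')$ be a fresh draw from the posterior given $Y^*$. Then, for large $N$, every row $i$ and every set $\Gamma$ of $b$ columns,*
$$\mathbb P\Big(\Big|\frac1b\sum_{j\in\Gamma}g(u_i,v_j)\,g(u'_i,v'_j)\Big|>2N^{-\epsilon}\Big)\le3e^{-N^\epsilon}.$$

We attach an independent mixing weight to each block $\{i\}\times\Gamma$. The $k$th moment of this weight enters the squared distance between likelihoods only through the $k$th power of the overlap in Lemma 4. Matching a constant number of moments therefore lets us change the law of the weights, one block at a time, at negligible cost. The entropy still changes by a constant.

## 5 Application: Benchmarks for language modeling

Lower bounds pass to larger classes. Theorem 2 thus applies to every family of language models that contains the chains (1), whatever its context length or architecture.

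Within $\mathcal M(S,d,\tau)$, the inequality $\mathsf{Red}_n\lesssim\mathsf R_n$ has a direct reading. Suppose that some procedure estimates the optimal log-perplexity to accuracy $\varepsilon$ from $n$ tokens, uniformly over the class. Then some predictor is within $O(\varepsilon)$ of that optimum on the same $n$ tokens. Improving the estimator of the limit can save at most a constant factor in data.

The One Billion Words corpus, as used in [10], has $S\approx2.4\times10^6$ and $n\approx7.4\times10^8$. There $Sd\ln S$ exceeds $n$ once $d$ is above about $20$. Our bounds are worst-case and their constants are not optimized, so this does not show that a particular estimate for English is wrong. It indicates that the reliability of such an estimate must come from properties of language beyond fast mixing and a low embedding dimension.

## A Proof of Theorem 1 and Corollary 1

Let $\ell_n=-\frac1n\ln T(X_1^n\mid X_0)$ be the loss of the true chain. Then $\ell_n\ge\hat H_{\mathsf{ML}}$. By Jensen's inequality and Lemma 1,
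$$n\,\mathbb E(\ell_n-\hat H_{\mathsf{ML}})=\mathbb E\ln\frac{\max_{T'}T'(X_1^n\mid X_0)}{T(X_1^n\mid X_0)}\lesssim Sd\ln(nS).$$
Together with Lemma 5 in Appendix D, this gives
$$\mathbb E|\hat H_{\mathsf{ML}}-\bar H|\lesssim\frac{Sd\ln(nS)}n+\ln S\sqrt{\frac\tau n}.$$
Taking $Q(\cdot\mid x_0)$ proportional to $\max_{T'}T'(\cdot\mid x_0)$ gives $\mathsf{Red}_n\lesssim Sd\ln(nS)/n$.

If $n\le S^6$, then $\ln(nS)\le7\ln S$. Otherwise $Sd\le n^{1/3}$, so $Sd\ln(nS)/n\lesssim n^{-1/2}$. Finally, $\hat H_{\mathsf{ML}}$, $\bar H$ and $\mathsf{Red}_n$ all lie in $[0,\ln S]$, by comparison with the uniform chain. This proves Theorem 1.

Corollary 1 follows from Theorems 1 and 2 and the bound $\mathsf R_n\le\mathsf{Red}_n+C\ln S\sqrt{\tau/n}$ of Lemma 5. ∎

## B Proof of Theorem 2

### B.1 The term $Sd/n$

Apply Lemma 3 with $m=\lfloor S^{\delta/7}\rfloor$, and let $\ell=\lfloor(d-2)/(5r)\rfloor$. For large $S$, the assumption $d\ge\ln S$ gives
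$$\frac{\delta\ln S}{60}\le r\le\frac d{50},\qquad \ell r\ge\frac d{10},\qquad \ell|\Omega|\le S^{1-\delta/7}.$$
Let $B=[\ell]\times\Omega$, let $E$ be a single state, and let $A$ consist of the remaining states. Then $|A|\ge S/2$. Under hypothesis $k$, draw $P_{ia}\sim\nu_k$ independently for each *cell* $(i,a)\in A\times[\ell]$, and set
$$G^k(i,(a,z))=\frac{P_{ia}(z)}{|A|\,\ell}.$$

**Parameter space.** As coordinates of $v_j$, take the indicators of $A$ and $E$ and, for each $a$, a basis of $\mathcal V$ on $\{a\}\times\Omega$, extended by zero. This uses at most $2+5r\ell\le d$ coordinates, none of which depends on the $P_{ia}$.

Each row of $T^{G^k}$ is constant on $A$ and constant on $E$. On each $\{a\}\times\Omega$ it is a positive multiple of a member of $\mathcal P(\mathcal V)$. Since $\mathcal V$ contains the constants, these multiples can be set freely. Hence $T^{G^k}\in\mathcal M(S,d,1)$.

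**Indistinguishability.** Take $n_0=\lfloor c_0|A|\ell r\rfloor\asymp Sd$, where $c_0=e^{-1-180/\delta}$. The cells of the $n_0$ samples are independent and uniform, whatever the $P_{ia}$ are. A given cell receives more than $r$ samples with probability at most $(ec_0)^r\le S^{-3}$, and there are at most $S^2$ cells.

Given any assignment of samples to cells with at most $r$ in each, the two laws coincide by part 1 of Lemma 3. Their total variation distance is therefore at most $1/S$.

**Separation.** We have
$$\Phi(G^k)=\ln|A|+\frac14\ln\ell+\frac1{4|A|\ell}\sum_{i,a}H(P_{ia}).$$
Since $0\le H(P_{ia})\le6\ln m$, part 2 of Lemma 3 gives $\mathbb E|H(P_{ia})-(2+k)\ln m|\le C$. By Markov's inequality, the hypotheses of Lemma 2 hold with $\Delta=\frac1{10}\ln m$. Thus $\mathsf R_n\gtrsim\ln S\cdot\min\{1,Sd/n\}$.

The closure in the definition of $\mathcal M$ is inessential here. All matrices near $T^{G^k}$ have mixing time $1$, and the risk of a fixed estimator is continuous on them. The bound therefore also holds for finite embeddings.

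### B.2 The term $\sqrt{\tau/n}$

Split $[S]$ into a singleton and its complement $A$. At each step, with probability $1/\tau$, select a part afresh, choosing $A$ with probability $\theta$. Otherwise keep the current part. Then move to a uniform state of that part. This chain has the form (1) with $v_j=\mathbf 1\{j\in A\}$, and $\bar d(\tau)\le1/e$.

With $h_2$ the binary entropy, its entropy rate is
$$\theta\ln(S-1)+(1-\theta)h_2(\theta/\tau)+\theta h_2((1-\theta)/\tau).$$
The last two terms have derivatives bounded on $[\frac12,\frac34]$, uniformly in $\tau$.

Compare $\theta=\frac12$ with $\theta=\frac12+a$, where $a=\frac18\min\{1,\sqrt{\tau/n}\}$. The expected number of selections, including the initial one, is $1+n/\tau$. The path laws therefore have relative entropy at most $4a^2(1+n/\tau)\le\frac18$. For large $S$ the entropy rates differ by at least $\frac a2\ln S$. Le Cam's two-point method gives $\mathsf R_n\gtrsim a\ln S$. Taking the larger of the two bounds completes the proof. ∎

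## C Proof of Theorem 3

### C.1 Lower bound

We use the notation of Section 4.3. Let $|A|=|B|=N$, and split $B$ into $p$ groups of size $b$.

Fix an even integer $K\ge7/\epsilon$. Let $\alpha_0$ and $\alpha_1$ be the laws of $\frac14+\frac{M}{2K}$, where $M\sim\mathsf{Bin}(K,\frac12)$ is conditioned to be even and odd, respectively. By the mean value theorem for finite differences, every smooth $\psi$ satisfies
$$\int\psi\,d(\alpha_0-\alpha_1)=2^{1-K}(2K)^{-K}\psi^{(K)}(x)\quad\text{for some }x\in[\tfrac14,\tfrac34].\tag{4}$$
In particular, the moments of order less than $K$ agree.

Draw $U,V$ as in Lemma 4. Under hypothesis $k$, draw an independent weight from $\alpha_k$ for each row $i$ and group $\Gamma$, and call it $\lambda_{ij}$ for every $j\in\Gamma$. Put
$$F_{ij}=1+\lambda_{ij}\,g(u_i,v_j),\qquad \bar F_i=\frac1N\sum_jF_{ij},\qquad G^k=\frac{F}{\sum_{i,j}F_{ij}}.$$

**Parameter space.** Write $\theta_{ij}=\langle u_i,v_j\rangle/\sqrt p$, which is $1$-subgaussian. Let
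$$\psi(\lambda)=\mathbb E\big[(1+\lambda g)\ln(1+\lambda g)\big],$$
with the expectation under $\gamma\otimes\gamma$. This function is bounded by a universal constant on $[\frac14,\frac34]$.

Conditioning on regularity changes probabilities by $o(1)$, so we may ignore it in this step. Given $u_i$ and the weights, the entries of row $i$ are independent, and after truncation at $s$ the summands below are $N^{o(1)}$. Hoeffding's inequality and a union bound show that with probability $1-o(1)$, uniformly in $i$,
$$\max_j|\theta_{ij}|\le s,\qquad \bar F_i=1+o(1),\qquad\frac1N\sum_je^{2|\theta_{ij}|}\le C,\qquad\frac1N\sum_j\big(F_{ij}\ln F_{ij}-\psi(\lambda_{ij})\big)=o(1),\tag{5}$$
with $C$ universal. On this event, for $(i,j)\in A\times B$,
$$\frac{T^{G^k}_{ij}}{w_j}=\frac{\lambda_{ij}}{Z\bar F_i}\,e^{\theta_{ij}}+\frac{1-\lambda_{ij}}{\bar F_i}.$$
Elsewhere the ratio is $\frac12+\frac12$. A matrix that is constant on each block $\{i\}\times\Gamma$ has rank at most $p$. The logarithms of the two summands therefore have rank at most $2p+1\le d$. By (5), they satisfy (2) with a universal constant $L_0$.

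**Separation.** By (5) and the law of large numbers for the $Np$ weights, in probability
$$H(I)=\ln N-o(1),\qquad H(J\mid I)=\ln N-\int\psi\,d\alpha_k+o(1).$$
Since $K$ is even,
$$\psi^{(K)}(\lambda)=(K-2)!\;\mathbb E\big[g^K(1+\lambda g)^{1-K}\big]$$
has a nonnegative integrand. The event $\theta_{ij}\le-1$ has probability bounded below uniformly in $p\ge3$, and on it $g\le-1/4$. Hence $\psi^{(K)}\ge c$. By (4), the two values of $\Phi$ are separated by a positive constant depending only on $\delta$.

**Indistinguishability.** Given $F$, draw independent counts $Y_{ij}\sim\mathsf{Poi}(c_2F_{ij}/b)$. Change the law of the weights from $\alpha_0$ to $\alpha_1$ one block at a time, and consider the step for the block $\{i\}\times\Gamma$.

The counts outside this block can be generated from the array $Y^*$ of Lemma 4. To do so, draw their weights, keep each point of $Y^*_{i'j}$ with probability $\lambda_{i'j}$, and add an independent $\mathsf{Poi}(c_2(1-\lambda_{i'j})/b)$ variable. It therefore suffices to compare the two laws of $(Y^*,(Y_{ij})_{j\in\Gamma})$, where the block is drawn independently of $Y^*$ given $(U,V)$.

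Let $P_0$ be the law of independent $\mathsf{Poi}(c_2/b)$ counts on the block. By (7) in Appendix D, the likelihood ratios for $(\lambda,U,V)$ and $(\lambda',U',V')$ have inner product $e^{c_2\lambda\lambda'\omega_\Gamma}$ in $L^2(P_0)$. Here $\omega_\Gamma$ is the overlap in Lemma 4. Condition on $Y^*$ and apply Cauchy–Schwarz. For large $N$,
$$4\,\mathsf{TV}^2\le\sum_{l\ge0}\frac{c_2^l}{l!}\Big(\int\lambda^l\,d(\alpha_0-\alpha_1)\Big)^2\mathbb E\,\omega_\Gamma^l\le\sum_{l\ge K}\frac{\mathbb E|\omega_\Gamma|^l}{l!}\le e(2N^{-\epsilon})^K+3e^{\Lambda^2-N^\epsilon}\le N^{-6}.$$
There are at most $N^2$ blocks, so the two laws of $Y$ are within $1/N$.

Given their total number, the points of $Y$ in random order are independent samples from $G^k$. Since $F\ge1/4$, the total is at least $n_0=\lfloor c_2Np/8\rfloor\asymp Sd$ with probability $1-o(1)$, uniformly in $F$. Lemma 2 now gives $\mathsf R_n(\mathcal N)\gtrsim Sd/n$.

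### C.2 Upper bound

Write $W=e^\Theta+e^{\Theta'}$ entrywise. In every row, $W^2$ and $W^{-2}$ have $w$-mean at most $2L$. By Jensen's inequality,
$$\sum_jw_j\min(W_{ij},W_{i'j})\ge\Big(\sum_jw_j\big(W_{ij}^{-1}+W_{i'j}^{-1}\big)\Big)^{-1}\ge c.$$
The mixing time is thus bounded, and Lemma 5 gives $\mathsf R_n\le\mathsf{Red}_n+C\ln S/\sqrt n$. It remains to cover $\mathcal N$ in relative entropy.

Let $a>0$ be small. For a probability vector $q$, round each entry up to a positive multiple of $a/S$ and normalize, obtaining $\tilde q$. There are at most $(C/a)^S$ possible results. They satisfy $q\le(1+a)\tilde q$ and $\|q-\tilde q\|_1\le2a$, and $\tilde q_j\le2q_j$ whenever $q_j\ge a/S$.

Apply this to $\pi$ and $w$. In $\Theta$ and $\Theta'$, set to zero the rows with $\pi_i<a/S$ and the columns with $w_j<a/S$. The affected entries have $\pi\otimes w$-measure at most $2a$. The new matrices have rank at most $d$ and norm at most $2\sqrt L$ in $L^2(\tilde\pi\otimes\tilde w)$.

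After diagonal rescaling, fact (F5) in Appendix D provides approximations $\hat\Theta,\hat\Theta'$ within $a$ in this norm. They come from a list of size $(C/a)^{CSd}$ that depends only on $(\tilde\pi,\tilde w)$.

Let $\kappa=a^{1/4}$, and let $\hat W$ be $e^{\hat\Theta}+e^{\hat\Theta'}$ clipped to $[\kappa,1/\kappa]$. Define a transition matrix by $\hat T_{ij}\propto\tilde w_j\hat W_{ij}$. Applying $\ln x\le x-1$ to its normalizers gives
$$\sum_i\pi_iD(T_i\|\hat T_i)\le a+\frac{2a}\kappa+\mathbb E_{\pi\otimes w}\Big[W\ln\frac W{\hat W}+\hat W-W\Big].$$
Call an entry good if both logits are approximated within $\sqrt a$ and $2\kappa\le W\le1/(2\kappa)$. On good entries the integrand is at most $C\sqrt a\,W$.

By Chebyshev's inequality, the other entries have measure at most $C\kappa^2$. On them the integrand is at most $2W^{3/2}+W\ln(1/\kappa)+1/\kappa$. Hölder's inequality and $\mathbb EW^2\le2L$ bound their contribution by $C\kappa^{1/2}$.

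Every $T\in\mathcal N$ is therefore within relative entropy rate $Ca^{1/8}$ of one of $(C/a)^{CSd}$ fixed chains. The uniform mixture of their path laws has redundancy at most
$$Ca^{1/8}+\frac{CSd}n\ln\frac Ca.$$
Taking $a=c(Sd/n)^8$ proves the theorem. Corollary 2 follows because $\ln S/\sqrt n\to0$. ∎

## D Auxiliary lemmas

We use the following published results.

**(F1)** [24, 8] If $M\ge v$, then $M$ real polynomials of degree at most $2$ in $v$ variables realize at most $(16eM/v)^v$ sign vectors in $\{-1,0,1\}^M$.

**(F2)** [11] For a stationary Markov chain, let $\xi$ depend on times at most $0$ and $\xi'$ on times at least $t$. Then $|\mathrm{Cov}(\xi,\xi')|\le2\bar d(t)^{1/2}\|\xi\|_2\|\xi'\|_2$.

**(F3)** [17, 1] For $p\ge3$, every power of $\gamma$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le4\,\mathbb E|\nabla f|^2$. Consequently, an $M$-Lipschitz function $f$ satisfies
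$$\mathbb Ee^{f-\mathbb Ef}\le e^{M^2},\qquad\text{and}\qquad\mathbb Ee^{f^2}\le e^{2\mathbb Ef^2}\ \text{ if }M^2\le\tfrac18.\tag{6}$$
In particular, the distance $\rho$ to a set of measure at least $1/2$ satisfies $\mathbb Ee^{\rho^2/8}\le C$.

**(F4)** [23, Theorem 4.6.1] A $k\times p$ matrix with independent rows from $\gamma$ has operator norm at most $C(\sqrt k+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

**(F5)** [6, Lemma 3.1] The $S\times S$ matrices of rank at most $d$ and Frobenius norm $1$ have an $a$-net of size at most $(9/a)^{(2S+1)d}$. Discretizing the norm gives a net of size $(C/a)^{CSd}$ for any ball of constant radius.

Finally, the likelihood ratios $\mathcal L,\mathcal L'$ of $\mathsf{Poi}(\mu(1+x))$ and $\mathsf{Poi}(\mu(1+x'))$ with respect to $\mathsf{Poi}(\mu)$ satisfy
$$\mathbb E_{\mathsf{Poi}(\mu)}[\mathcal L\mathcal L']=e^{\mu xx'}.\tag{7}$$

**Lemma 5.** *If the mixing time is at most $\tau$, then $\mathbb E|\ell_n-\bar H|\lesssim\ln S\sqrt{\tau/n}$. Every class of such chains satisfies $\mathsf R_n\le\mathsf{Red}_n+C\ln S\sqrt{\tau/n}$.*

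*Proof.* The variables $h_t=-\ln T_{X_{t-1}X_t}$ have mean $\bar H$ and satisfy $\mathbb P(h_t>\ln S+x)\le e^{-x}$. Hence $\mathbb Eh_t^2\lesssim\ln^2S$. Since $\bar d(t)\le2^{-\lfloor t/\tau\rfloor}$, summing the covariances with (F2) proves the first claim.

For any $Q$, let $\xi=\ln(T/Q)$, evaluated on the path. Then $\mathbb E\xi_-\le\mathbb E[Q/T]\le1$, so $\mathbb E|\xi|\le\mathbb E\xi+2$. The estimator $-\frac1n\ln Q=\ell_n+\xi/n$ proves the second claim. ∎

The next lemma passes from second moments to pairs of posterior samples. Related arguments appear in [4].

**Lemma 6.** *Let $\vartheta\sim\Pi$, and let the data have likelihood ratio $\mathcal L_\vartheta$ with respect to a law $P_0$. If $\vartheta'$ is a fresh draw from the posterior, then for every measurable set $\mathcal A$,*
$$\mathbb P\big((\vartheta,\vartheta')\in\mathcal A\big)^2\le\iint_{\mathcal A}\mathbb E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]\,d\Pi\,d\Pi.$$

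*Proof.* Put $\bar{\mathcal L}=\int\mathcal L_\vartheta\,d\Pi$ and $M=\iint_{\mathcal A}\mathcal L_\vartheta\mathcal L_{\vartheta'}\,d\Pi\,d\Pi$, so that $M\le\bar{\mathcal L}^2$. The probability equals $\mathbb E_0[M/\bar{\mathcal L}]\le\mathbb E_0\sqrt M\le\sqrt{\mathbb E_0M}$. ∎

## E Proofs of main lemmas

### E.1 Proof of Lemma 1

By continuity it suffices to consider matrices of the form (1). Absorbing the normalizer into one more coordinate, write $\ln T_{ij}=\langle\bar u_i,\bar v_j\rangle$ with vectors in $\mathbb R^{d+1}$.

Round $\ln T_{ij}$ up to the set $\{-k/n:0\le k\le\lceil n\ln(nS)\rceil\}$, and call the result $\ln\bar T_{ij}$. Then
$$T_{ij}\le\bar T_{ij}\le e^{1/n}T_{ij}+\frac1{nS}.$$
The row sums of $\bar T$ are at most $e^{2/n}$, so $\sum_{x_1^n}\bar T(x_1^n\mid x_0)\le e^2$.

The matrix $\bar T$ is determined by the signs of $O(S^2n\ln(nS))$ quadratic polynomials in $2S(d+1)$ variables. By (F1), repeating polynomials if necessary, it takes at most $(nS)^{CSd}$ values. Bounding the maximum over these values by their sum proves the lemma. ∎

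### E.2 Proof of Lemma 2

For a probability vector $\mu$, the vector $\mu T^G$ depends only on the restriction of $\mu$ to $A$, and it agrees with $w$ on $A$. Hence the stationary law is $wT^G$.

Rows outside $A$ have entropy $H(w)$, which is $\eta H(I)$ plus a term independent of $G$. Row $i\in A$ has entropy $H(w)-\frac14\ln|B|+\frac14H(J\mid I=i)$. Therefore
$$\bar H(T^G)=h_\eta+\eta\,\Phi(G),$$
where $h_\eta$ does not depend on $G$.

A stationary path can be simulated from independent samples of $G$. Give the times $-1,0,\ldots,n$ independent labels $A,B,E$ with probabilities $\eta,\frac14,\frac34-\eta$. At each time $t$ labeled $A$, take a fresh pair $(I,J)$ and set $X_t=I$. If the next label is $B$, also set $X_{t+1}=J$. Fill every remaining time with a uniform state from its labeled set.

Choose $\eta=\min\{\frac12,\frac{n_0}{8(n+2)}\}$. By Markov's inequality, more than $n_0$ pairs are needed with probability at most $1/8$, and this event depends only on the labels. The two marginal path laws are thus within total variation $3/8$.

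Thresholding any estimator at $h_\eta+\eta\zeta$ gives a test whose error probabilities sum to at least $5/8$. We now discard the two exceptional events, as in the method of fuzzy hypotheses [21, Theorem 2.15]. It follows that for some $T\in\mathcal C$ the estimation error is at least $\eta\Delta$ with probability at least $3/16$. ∎

### E.3 Proof of Lemma 3

**The family.** Let $h=m^{-4}$ and
$$\Omega=\{\tfrac1m,\tfrac2m,\ldots,1\}\times\big(h\mathbb Z\cap[-2r,2r]\big).$$
Then $|\Omega|\le m^6$. Fix an injection $t:\Omega\to\mathbb R$, and let $\mathcal V$ be spanned by the $5r$ functions
$$y^2,\qquad yx^l\ \ (0\le l<r),\qquad x^l\ \ (0\le l\le2r-2),\qquad t(x,y)^l\ \ (1\le l\le2r).$$

Every law $P$ supported on at most $r$ points lies in $\mathcal P(\mathcal V)$. Indeed, choose a polynomial $q$ of degree less than $r$ with $q(t(z))=\ln P(z)$ on the support. Then $P$ is the limit, as $M\to\infty$, of the laws with logits
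$$q(t)-M\prod_{z\in\operatorname{supp}P}(t-t(z))^2.$$

For a polynomial $f$ of degree less than $r$ and $\sigma>0$, the family also contains
$$P_{f,\sigma}(x,y)\propto\exp\Big(-\frac{(y-f(x))^2}{2\sigma^2}\Big).$$
Let the $r$ coefficients of $f$ be independent and uniform on $[-1,1]$, so that $|f|\le r$ on $[0,1]$. Let $\mu_k$ be the law of $P_{f,\sigma_k}$, where $\sigma_0=m^{-3}$ and $\sigma_1=m^{-2}$.

**Entropies.** Let $\sigma\in\{\sigma_0,\sigma_1\}$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\tilde P_{f,\sigma}$ be the law of $(X,[f(X)+\sigma\xi])$, where $X$ is uniform on the first factor of $\Omega$, $\xi$ is an independent standard normal, and $[\cdot]$ rounds to $h\mathbb Z$.

The measure $\frac hm\varphi_\sigma(y-f(x))$ on $\Omega$ is within $\ell_1$ distance
$$h\int|\varphi_\sigma'|+\mathbb P(\sigma|\xi|>r)\le\frac2m$$
of $\tilde P_{f,\sigma}$. Normalizing it gives $\mathsf{TV}(P_{f,\sigma},\tilde P_{f,\sigma})\le2/m$, and shows that the normalizer of $P_{f,\sigma}$ is of order $m\sigma/h$. Since $h\le\sigma$, comparison with the Gaussian integral shows that $(y-f(x))^2/\sigma^2$ has bounded mean. Hence
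$$H(P_{f,\sigma_k})=\ln\frac{m\sigma_k}h+O(1)=(2+k)\ln m+O(1).\tag{8}$$

**Approximate matching.** Compare $r$ samples from $\tilde P_{f,\sigma_0}$ and from $\tilde P_{f,\sigma_1}$, with $f$ random. Condition on the abscissas $x_l$ and the noises $\xi_l$. The abscissas are distinct except with probability at most $r^2/m$.

When they are distinct, let $q$ be the polynomial of degree less than $r$ with $q(x_l)=(\sigma_1-\sigma_0)\xi_l$. Then
$$f(x_l)+\sigma_1\xi_l=(f+q)(x_l)+\sigma_0\xi_l\qquad\text{for all }l.$$
The laws of $f$ and $f+q$ are within total variation $\min\{1,\|q\|_1\}\le\|q\|_1^{1/2}$, where $\|q\|_1$ is the sum of the absolute coefficients. Lagrange's formula gives
$$\|q\|_1^{1/2}\le\sigma_1^{1/2}\,2^{r/2}\sum_l|\xi_l|^{1/2}\prod_{l'\ne l}|x_l-x_{l'}|^{-1/2}.$$
For each grid point $x$,
$$\mathbb E\big[|x-X|^{-1/2};X\ne x\big]\le\frac2m\sum_{a=1}^m\Big(\frac am\Big)^{-1/2}\le4.$$
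The expectation of $\|q\|_1^{1/2}$ over the event of distinct abscissas is therefore at most $r6^r/m$. Thus, for large $m$, the signed measure $\Xi=\int P^{\otimes r}\,d(\mu_1-\mu_0)$ satisfies
$$\tfrac12\|\Xi\|_1\le\frac{4r+r^2+r6^r}m\le\frac{8^r}m.\tag{9}$$

**Exact matching.** For $z\in\Omega^r$ and nonempty $I\subseteq[r]$, let $P_{z,I}=|I|^{-1}\sum_{l\in I}\delta_{z_l}$. Inclusion–exclusion gives the polarization identity
$$\frac1{r!}\sum_{\varsigma}\delta_{z_{\varsigma(1)}}\otimes\cdots\otimes\delta_{z_{\varsigma(r)}}=\sum_{\emptyset\ne I\subseteq[r]}(-1)^{r-|I|}\frac{|I|^r}{r!}\,P_{z,I}^{\otimes r},$$
where $\varsigma$ ranges over permutations of $[r]$. The absolute coefficients on the right sum to at most $2^rr^r/r!\le(2e)^r$.

The measure $\Xi$ is symmetric. Integrating the identity against it therefore gives $\Xi=\int P^{\otimes r}\,d\chi$ for a signed measure $\chi$ on laws supported on at most $r$ points, with $\|\chi\|_1\le(2e)^r\|\Xi\|_1$. Since $\Xi$ has total mass zero, the positive and negative parts $\chi_+,\chi_-$ have the same mass $\beta$. By (9),
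$$\beta\le\frac{(16e)^r}m\le m^{-1/2}.$$
Set
$$\nu_0=\frac{\mu_0+\chi_+}{1+\beta},\qquad\nu_1=\frac{\mu_1+\chi_-}{1+\beta}.$$
These are priors on $\mathcal P(\mathcal V)$. Part 1 holds by construction, and part 2 follows from (8). ∎

### E.4 Proof of Lemma 4

**Regularity.** Apply (F4) with $t^2=3k\ln(eN/k)$ and take a union bound. With probability $1-o(1)$, for every $k$, every set of $k$ rows of $V$ has squared operator norm at most $C(p+k\ln(eN/k))$. For every $|z|\le1$, the $k$th largest value of $\langle z,v_j\rangle^2$ is then at most
$$x_k=C\big(p/k+\ln(eN/k)\big).$$
For $|u|\le\sqrt p$ and $|z|=1$, the rearrangement inequality gives
$$\sum_j\phi'\Big(\frac{\langle u,v_j\rangle}{\sqrt p}\Big)^2\langle z,v_j\rangle^2\le4\sum_{k=1}^Ne^{2\min(s,\sqrt{x_k})}x_k\le C\Lambda^2p\ln N+C\sum_{k>p}e^{C\sqrt{\ln(eN/k)}}\le C_1N.$$
The left side, divided by $p$, is the squared norm of the derivative of $g_V$ in direction $z$. Integrating along segments in the ball proves regularity.

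**A moment bound for one row.** For regular $V,V'$, define
$$\omega_{V,V'}(u,u')=\frac1N\big\langle g_V(u),g_{V'}(u')\big\rangle.$$
Let $\mathbb E_\gamma$ denote expectation over independent $u,u'\sim\gamma$. Let $\mathcal T(V')$ be the compact set of regular $\tilde V$ with
$$\mathbb E_\gamma\exp\Big(\frac{N\omega_{\tilde V,V'}^2}{4\Lambda^4}\Big)\le5.$$
For fixed $u,u',V'$ and $\tilde V\sim\gamma^N$, the overlap is an average of $N$ independent centered terms bounded by $\Lambda^2$. By Hoeffding's lemma, the displayed quantity has mean at most $\sqrt2$ over $\tilde V$. Hence $\gamma^N(\mathcal T(V'))\ge1/2$ for large $N$.

Let $\rho=\rho(V,V')$ be the Frobenius distance from $V$ to $\mathcal T(V')$, attained at $\tilde V$. Write $\omega=\omega_{V,V'}$ and $\tilde\omega=\omega_{\tilde V,V'}$. Since $\tilde\omega$ is centered under $\mathbb E_\gamma$, the definition of $\mathcal T(V')$ implies
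$$\ln\mathbb E_\gamma e^{2t\tilde\omega}\le\frac{C\Lambda^4t^2}N\qquad\text{for all real }t.$$

Put $\xi(u)=g_V(u)-g_{\tilde V}(u)$. Regularity of $V'$ and the first part of (6), applied in $u'$, give
$$\mathbb E_{u'}e^{2t(\omega-\tilde\omega)}\le e^{f(u)^2},\qquad f(u)=\frac{2|t|\sqrt{C_1b}}N\,|\xi(u)|.$$
The inequality $|\phi(x)-\phi(x')|\le2(e^x+e^{x'})|x-x'|$ and Cauchy–Schwarz give $\mathbb E_u|\xi(u)|^2\le C\rho^2/p$. Hence $\mathbb Ef^2\le Ct^2\rho^2/(p^2N)$.

Since $V$ and $\tilde V$ are regular, $f$ is $(4C_1|t|/p)$-Lipschitz. The second part of (6) therefore applies when $|t|\le c_1p$, where $c_1=1/(12C_1)$. For general $t$ we use the pointwise bound $|\xi(u)|\le\Lambda\rho$. Combining the bounds for $\tilde\omega$ and $\omega-\tilde\omega$ by Cauchy–Schwarz yields
$$\ln\mathbb E_\gamma e^{t\omega}\le\frac{C_2t^2}N\Big(\Lambda^4+\frac{\rho^2}{p^2}\Big)\qquad\text{for }|t|\le c_1p,\tag{10}$$
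$$\ln\mathbb E_\gamma e^{t\omega}\le\frac{C_2t^2\Lambda^4}N\Big(1+\frac{\rho^2}p\Big)\qquad\text{for all }t,\tag{11}$$
with $C_2$ universal. Choose $c_2\le c_1/2$ such that $C_2c_2^2\le1/16$, and put $D=c_2p$ and $\rho_0=pN^\epsilon$.

**The distance $\rho$ is small.** By (7), the likelihood ratios of $Y^*$ under $(U,V)$ and $(U',V')$ have inner product $\exp(D\sum_i\omega(u_i,u_i'))$. By (10), its average over independent $U,U'$ is at most $\exp((p^2\Lambda^4+\rho^2)/16)$.

The prior of $V$ has density at most $2$ with respect to $\gamma^N$. Lemma 6 and (F3) therefore give, for large $N$,
$$\mathbb P(\rho>\rho_0)^2\le C\exp\Big(\frac{p^2\Lambda^4-\rho_0^2}{16}\Big)\le e^{-2N^\epsilon}.\tag{12}$$

**The overlap in row $i$ is small.** Condition on all rows of $Y^*$ except row $i$. Then $u_i$ has law $\gamma$ and is independent of $V$. Apply Lemma 6 to row $i$, with this conditional law as the prior. With $t=c_1\max\{p,N^{1/4}\}\ge2D$, we obtain
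$$\mathbb P\big(\rho\le\rho_0,\ |\omega(u_i,u_i')|>N^{-\epsilon}\big)^2\le\sup\,\mathbb E_\gamma\big[e^{D\omega};|\omega|>N^{-\epsilon}\big]\le e^{-tN^{-\epsilon}/2}\sup\,\mathbb E_\gamma e^{t|\omega|}.$$
The suprema are over regular $V,V'$ with $\rho\le\rho_0$.

If $p\ge N^{1/4}$, then (10) bounds $\ln\mathbb E_\gamma e^{\pm t\omega}$ by $CtN^{2\epsilon-\delta}$. Otherwise (11) bounds it by $Ct\Lambda^4N^{2\epsilon-1/2}$. Both bounds are $o(tN^{-\epsilon})$, and $tN^{-\epsilon}\ge c_1N^{3/20}$. Hence, for large $N$,
$$\mathbb P\big(\rho\le\rho_0,\ |\omega(u_i,u_i')|>N^{-\epsilon}\big)\le e^{-N^\epsilon}.\tag{13}$$

**From the row to the block.** Regularity is invariant under permutations of the columns, so the variables $g(u_i,v_j)g(u_i',v_j')$, $j\le N$, are exchangeable. Given their multiset, those indexed by $\Gamma$ form a sample without replacement. Hoeffding's inequality gives
$$\mathbb P\big(|\omega_\Gamma-\omega(u_i,u_i')|>N^{-\epsilon}\big)\le2\exp\Big(-\frac{bN^{-2\epsilon}}{2\Lambda^4}\Big)\le e^{-N^\epsilon}.$$
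Combining this with (12) and (13) proves the lemma. ∎
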